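\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\eps}{\varepsilon}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}[proposition]{Assumption}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}

\begin{document}

\title{A short proof of bootstrap validity for the threshold autoregression test}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the recursive residual bootstrap for the supremum Lagrange Multiplier test of a linear autoregression against a threshold autoregression. According to a theorem of Giannerini, Goracci and Rahbek, the bootstrap statistic has the same null limit as the original one. We give a short, self-contained proof. One coupling yields both the bootstrap law of large numbers and the bootstrap central limit theorem. Stochastic equicontinuity follows by counting pairs of uniform variables that fall in the same dyadic interval. The convergence holds almost surely, and no density is needed. We use only that the marginal law has no atom in the threshold range. This is automatic unless the series is iid, and an example shows that it cannot be dropped in that case.
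\end{abstract}

\section{Introduction}\label{sec:intro}

A threshold autoregressive (TAR) model lets the coefficients of an autoregression change when a past value of the series crosses a threshold \citep{Ton90}. The first question in applications is whether such a change is present. The threshold is not identified under linearity, so one maximises a test statistic over a range of thresholds \citep{Dav87}. \citet{Cha90} obtained the null limit of the resulting likelihood ratio test.

The hard step in results of this kind is the stochastic equicontinuity of the score as a function of the threshold. It is usually derived from moment bounds that rely on a density, see \citet{Kou99} and \citet{Lin05}. Those bounds do not carry over directly to the residual bootstrap, whose innovations are discrete. \citet{Neu08} treat this bootstrap for a related goodness-of-fit process, using weak dependence and a continuous density for the true innovations.

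The validity of the recursive residual bootstrap for the supremum Lagrange Multiplier (supLM) test is Theorem~9 of \citet{GGR22}, hereafter GGR.\footnote{A revised version appeared as \citet{GGR24}. Our comparisons refer to the arXiv version, which is the one we have examined.} GGR obtain a uniform bootstrap law of large numbers by smoothing the indicator function and covering the threshold range. They then check Lindeberg's condition for a bootstrap central limit theorem. For equicontinuity they refer to the argument for Theorem~2 of \citet{Han96}. That theorem concerns a multiplier scheme, whose summands are independent given the data. In the recursive scheme they are not, so a self-contained proof has to supply this step.

Our proof fixes the data once, which leaves a single source of randomness, and then has two parts. First, we couple the bootstrap series with a stationary copy of the true series. At a fixed threshold the two have the same limits, so no smoothing or Lindeberg condition is needed. Second, we replace the threshold variable by uniform variables that are independent beyond a lag of order $\log n$. Equicontinuity then reduces to the fact that two independent uniform variables share a dyadic interval of length $2^{-l}$ with probability $2^{-l}$. We use no result of GGR, no mixing theory and no functional limit theorem for dependent data.

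The individual devices are known. Coupling proofs for the bootstrap go back to \citet{Bic81}, and were used for ARMA models by \citet{Kre92}. Approximation by finitely dependent variables is a standard approach to empirical processes \citep{Ber09}, and dyadic chaining is due to Kolmogorov. Lemma~\ref{lem:ball} is a version of the small ball estimate for lacunary sums of \citet[Lemma~9.2]{Tao15}. What we add is their combination. In particular, we measure small balls on the scale of the truncation error of the autoregression, and this removes the need for a density.

Section~\ref{sec:pre} defines the test. Section~\ref{sec:boot} describes the bootstrap and states the results, which are proved in Section~\ref{sec:proof}. The Supplement proves two elementary lemmas and gives the example.

\subsection{Notation}

Probability and expectation given the data are $P^*$ and $E^*$. The Euclidean or Frobenius norm is $|\cdot|$, and $\|Y\|_q=(E^*|Y|^q)^{1/q}$. Weak convergence is written $\Rightarrow$, and $I(\cdot)$ is the indicator function. The constant $C$ may change from line to line. It may depend on the model and on the data sequence, but not on $n$, on the threshold or on any running index.

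\section{Preliminaries}\label{sec:pre}

Fix integers $p,d\geq1$ and a threshold range $\cR=[r_L,r_U]$. Put
\[
Z_t=(1,X_{t-1},\dots,X_{t-p})^\intercal,\qquad Z_t(r)=Z_tI(X_{t-d}\leq r),
\]
so that $Z_t(\infty)=Z_t$. The TAR$(p)$ model is
\[
X_t=\bphi^\intercal Z_t+\bPsi^\intercal Z_t(r)+\eps_t,\qquad \bphi=(\phi_0,\dots,\phi_p)^\intercal,
\]
where $\eps_t$ is independent of $X_{t-1},X_{t-2},\dots$. We work throughout under $H_0:\bPsi=\boldsymbol0$. The distribution functions of $\eps_t$ and $X_t$ are $F$ and $G$.

Given $X_1,\dots,X_n$ and $\max(p,d)$ initial values, let $\tilde\bphi$ be the least squares, or Gaussian likelihood, estimator under $H_0$. Its residuals are $\tilde\eps_t=X_t-\tilde\bphi^\intercal Z_t$. Define
\[
S_n(r)=\frac1{\sqrt n}\sum_{t=1}^n\eps_tZ_t(r),\qquad
M_n(r)=\frac1n\sum_{t=1}^nZ_t(r)Z_t(r)^\intercal .
\]
Since $\sqrt n(\tilde\bphi-\bphi)=M_n(\infty)^{-1}S_n(\infty)$, the restricted score and the residual variance are
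\begin{align}
\tilde S_n(r)&=\frac1{\sqrt n}\sum_{t=1}^n\tilde\eps_tZ_t(r)=S_n(r)-M_n(r)M_n(\infty)^{-1}S_n(\infty),\label{eq:score}\\
\tilde\sigma^2&=\frac1{n-p-1}\Big\{\sum_{t=1}^n\eps_t^2-S_n(\infty)^\intercal M_n(\infty)^{-1}S_n(\infty)\Big\}.\label{eq:var}
\end{align}
The supLM statistic is $T_n=\sup_{r\in\cR}T_n(r)$, where
\begin{equation}\label{eq:Tn}
T_n(r)=\tilde\sigma^{-2}\,\tilde S_n(r)^\intercal\big\{M_n(r)-M_n(r)M_n(\infty)^{-1}M_n(r)\big\}^{-1}\tilde S_n(r).
\end{equation}
We set $T_n(r)=0$ if an inverse fails to exist.

Let $M(r)=E[Z_t(r)Z_t(r)^\intercal]$ and $\sigma^2=E[\eps_t^2]$. Let $S$ be a centred Gaussian process with covariance kernel $\sigma^2M(r\wedge s)$. Then
$\xi(r)=\sigma^{-1}\{S(r)-M(r)M(\infty)^{-1}S(\infty)\}$ has kernel
$\Sigma(r,s)=M(r\wedge s)-M(r)M(\infty)^{-1}M(s)$, and the limit of interest is
\begin{equation}\label{eq:Tinf}
T_\infty=\sup_{r\in\cR}\xi(r)^\intercal\Sigma(r,r)^{-1}\xi(r).
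\end{equation}
The kernel in GGR carries an extra factor $\sigma^{-2}$, which cancels in Eq.~(\ref{eq:Tinf}).

\section{The bootstrap}\label{sec:boot}

Let $F_n$ be the empirical distribution function of the residuals. They are already centred, because the regression has an intercept. Draw $\eps_1^*,\eps_2^*,\dots$ independently from $F_n$ and, starting from the observed initial values, generate
\[
X_t^*=\tilde\phi_0+\sum_{i=1}^p\tilde\phi_iX_{t-i}^*+\eps_t^*,\qquad t\geq1 .
\]
A star marks any quantity of Section~\ref{sec:pre} computed from $(X_t^*,\eps_t^*)$. Thus Eqs.~(\ref{eq:score})--(\ref{eq:Tn}) hold with stars, and $T_n^*$ is the bootstrap statistic of GGR.

\subsection{Bootstrap asymptotic theory}

\begin{assumption}\label{ass}
(a) The $\eps_t$ are iid with $E[\eps_t]=0$, $\sigma^2>0$ and $E[\eps_t^4]<\infty$, and $\{X_t\}$ is stationary and ergodic. (b) For each $r\in\cR$, the matrix $\Sigma(r,r)$ is invertible and $P(X_t=r)=0$.
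\end{assumption}

\begin{remark}
Part (a) is the assumption of GGR. Part (b) records what they use implicitly. Invertibility is needed to define $T_\infty$, and their proof uses a continuous density for $X_t$, which is stronger than the absence of atoms. Moreover, (a) already excludes atoms unless $\phi_1=\dots=\phi_p=0$ (Remark~\ref{rem:atoms}). In that remaining case the theorem can fail if there is an atom in $\cR$ (Section~\ref{sec:example}).
\end{remark}

As usual, stationarity with $\eps_t$ independent of the past forces $1-\sum_{i=1}^p\phi_iz^i\neq0$ for $|z|\leq1$ \citep{Bou92}. Hence $E[X_t^4]<\infty$. Also $M(\infty)$ is positive definite, since $\sigma^2>0$. By the ergodic theorem, almost surely $\tilde\bphi\to\bphi$ and
\[
\frac1n\sum_{t=1}^n|\tilde\eps_t-\eps_t|^4\leq|\tilde\bphi-\bphi|^4\,\frac1n\sum_{t=1}^n|Z_t|^4\to0 .
\]
By the strong law for $\{\eps_t\}$, almost every data sequence therefore satisfies
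\begin{equation}\label{eq:data}
\tilde\bphi\to\bphi,\qquad F_n\Rightarrow F,\qquad E^*[\eps_t^*]=0,\qquad \|\eps_t^*\|_4\leq C .
\end{equation}
\emph{The propositions and lemmas below are stated under $H_0$ and Assumption~\ref{ass}, for one fixed such sequence and for large $n$. All their limits are taken under $P^*$.}

The first result contains the uniform bootstrap law of large numbers (UBLLN) and the bootstrap central limit theorem (BCLT).

\begin{proposition}\label{prop:point}
\textbf{(UBLLN and BCLT)} In probability, $n^{-1}\sum_{t=1}^n\eps_t^{*2}\to\sigma^2$ and $M_n^*\to M$ uniformly on $\cR\cup\{\infty\}$. The finite-dimensional distributions of $S_n^*$ on $\cR\cup\{\infty\}$ converge to those of $S$.
\end{proposition}

The second replaces the threshold variable by uniform variables. Let $\{V_t\}$ be iid uniform on $(0,1)$ and independent of everything else. Let $\mathcal F_t$ be generated by $\eps_1^*,\dots,\eps_t^*$ and the whole sequence $\{V_s\}$.

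\begin{proposition}\label{prop:unif}
There are integers $m=O(\log n)$, distribution functions $G_n\Rightarrow G$, and variables $U_t$, $m+d\leq t\leq n$, with the following properties.
\begin{enumerate}
\item Each $U_t$ is uniform on $(0,1)$ and $\mathcal F_{t-1}$-measurable. If $|t-s|\geq m$, then $U_s$ and $U_t$ are independent.
\item With probability tending to one, for all these $t$ and all $r\in\mathbb R$,
\[
I\big(U_t<G_n(r)-n^{-3}\big)\leq I(X_{t-d}^*\leq r)\leq I\big(U_t\leq G_n(r)+n^{-3}\big).
\]
\end{enumerate}
\end{proposition}

\begin{proposition}\label{prop:equi}
\textbf{(Equicontinuity)} For every $\eta>0$,
\[
\lim_{\delta\downarrow0}\limsup_{n\to\infty}P^*\Big(\sup_{r,s\in\cR,\ |r-s|\leq\delta}|S_n^*(r)-S_n^*(s)|>\eta\Big)=0 .
\]
\end{proposition}

Together these give the main result.

\begin{theorem}\label{thm}
Under $H_0$ and Assumption~\ref{ass}, the conditional law of $T_n^*$ given the data converges weakly to the law of $T_\infty$, almost surely. In particular, $T_n^*$ converges to $T_\infty$ weakly in probability.
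\end{theorem}

\begin{remark}
The proof uses nothing about $(\tilde\bphi,F_n)$ beyond Eq.~(\ref{eq:data}). Taking the constant sequence $(\bphi,F)$ and conditioning on the initial values gives $T_n\Rightarrow T_\infty$ as well. The proof also shows that the process $T_n^*(\cdot)$ has a limit with continuous paths. So if (b) holds on a neighbourhood of $\cR$, weak convergence in probability persists when $r_L$ and $r_U$ are estimated consistently.
\end{remark}

\section{Proofs}\label{sec:proof}

Besides the ergodic theorem and basic properties of weak convergence, we use four standard facts.
\begin{enumerate}
\item[(F1)] If $\{d_t\}$ are stationary, ergodic, square integrable martingale differences, then $n^{-1/2}\sum_{t=1}^nd_t\Rightarrow N(0,E[d_1d_1^\intercal])$ \citep{Bil61}.
\item[(F2)] If $Y$ has distribution function $H$ and $V$ is an independent uniform variable, then $(1-V)H(Y-)+VH(Y)$ is uniform \citep{Rus09}.
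\item[(F3)] Real martingale differences satisfy Burkholder's inequality $E|\sum_td_t|^3\leq C\,E[(\sum_td_t^2)^{3/2}]$ \citep[Theorem~2.10]{Hal80}.
\item[(F4)] For bounded processes on a compact index set, finite-dimensional convergence and equicontinuity as in Proposition~\ref{prop:equi} imply weak convergence in the supremum norm \citep[Theorem~18.14]{Vaa98}.
\end{enumerate}
Lemma~\ref{lem:rec} with $m=t$, and the independence of $\eps_t^*$ and $Z_t^*$, give
\begin{equation}\label{eq:mom}
\|X_t^*\|_4\leq C,\qquad\|\eps_t^*Z_t^*\|_4\leq C .
\end{equation}
In particular, the maxima of $|X_t^*|$ and $|\eps_t^*Z_t^*|$ over $t\leq n$ are $O_{P^*}(n^{1/4})$.

\subsubsection*{Proof of Proposition~\ref{prop:point}}

Take iid uniform variables $\omega_t$, $t\in\mathbb Z$, and realise the innovations as $\eps_t^*=F_n^{-1}(\omega_t)$. Put $\eps_t^\circ=F^{-1}(\omega_t)$, and let $\{X_t^\circ\}$ be the stationary autoregression with parameter $\bphi$ driven by $\{\eps_t^\circ\}$. A circle marks quantities computed from this series.

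By Eq.~(\ref{eq:data}), $\eps_t^*\to\eps_t^\circ$ almost surely with bounded fourth moments, hence in $L^2$. The difference $X_t^*-X_t^\circ$ obeys the recursion of Lemma~\ref{lem:rec} with input
$e_t=(\tilde\bphi-\bphi)^\intercal Z_t^\circ+\eps_t^*-\eps_t^\circ$. Therefore
\begin{equation}\label{eq:couple}
\|X_t^*-X_t^\circ\|_2\leq C\|e_1\|_2+C\rho^t\to0\qquad\text{as }n\wedge t\to\infty .
\end{equation}
Fix $r\in\cR\cup\{\infty\}$. Since $P^*(X_{t-d}^\circ=r)=0$, Eq.~(\ref{eq:couple}) shows that $Z_t^*(r)-Z_t^\circ(r)\to0$ in probability. By Eq.~(\ref{eq:mom}), the numbers
\[
\delta_{n,t}=\|Z_t^*(r)-Z_t^\circ(r)\|_2+\|\eps_t^*-\eps_t^\circ\|_2
\]
are then bounded and tend to zero as $n\wedge t\to\infty$. The pair $(\eps_t^*,\eps_t^\circ)$ is centred and independent of $\{\omega_s:s<t\}$, so the summands of $S_n^*(r)-S_n^\circ(r)$ are orthogonal. This and the Cauchy--Schwarz inequality give
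\[
\|S_n^*(r)-S_n^\circ(r)\|_2^2\leq\frac Cn\sum_{t=1}^n\delta_{n,t}^2\to0,\qquad
\|M_n^*(r)-M_n^\circ(r)\|_1\leq\frac Cn\sum_{t=1}^n\delta_{n,t}\to0,
\]
and likewise $\|\eps_t^{*2}-\eps_t^{\circ2}\|_1\to0$. The ergodic theorem and (F1), applied to the stationary series, now yield all the claims at finitely many thresholds.

For every vector $v$, the function $v^\intercal M_n^*(r)v$ is nondecreasing in $r$, and its limit is continuous on $\cR$. As in P\'olya's theorem, convergence on finite grids therefore implies uniform convergence.\qed

\subsubsection*{Proof of Proposition~\ref{prop:unif}}

Take $\psi_j,b_j$ from Lemma~\ref{lem:rec} and $a,\theta,L$ from Lemma~\ref{lem:ball}. Let $k$ be the least integer with $\theta^k\leq n^{-4}$, and put
\[
m=(k+1)L,\qquad h=nab_{kL},\qquad Y_t=\sum_{j=0}^{m-1}\psi_j(\tilde\phi_0+\eps_{t-j}^*)\quad(t\geq m).
\]
Let $G_n$ be the common distribution function of the $Y_t$. Splitting an interval of length $h$ into $n$ equal parts and applying Lemma~\ref{lem:ball}, we get
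\begin{equation}\label{eq:flat}
G_n(x+h)-G_n(x)\leq n\theta^k\leq n^{-3}\qquad\text{for all }x .
\end{equation}
Since $m-p\geq kL$, Lemma~\ref{lem:rec} gives
\[
|X_t^*-Y_t|\leq Cb_{kL}\max_{0\leq i<p}|X_{t-m-i}^*| .
\]
With Eq.~(\ref{eq:mom}), this has two consequences. First, $\|X_n^*-Y_n\|_2\to0$, so $G_n\Rightarrow G$ by Eq.~(\ref{eq:couple}). Second, with probability tending to one, $|X_t^*-Y_t|\leq h$ for all $m\leq t\leq n$.

Define $U_t=(1-V_t)G_n(Y_{t-d}-)+V_tG_n(Y_{t-d})$. Part~1 follows from (F2), because $U_t$ depends only on $V_t$ and $\eps^*_{t-d-m+1},\dots,\eps^*_{t-d}$. For part~2, work on the event just described. If $X_{t-d}^*\leq r$, then $Y_{t-d}\leq r+h$, so $U_t\leq G_n(r+h)$. If $X_{t-d}^*>r$, then $Y_{t-d}>r-h$, so $U_t\geq G_n(r-h)$. Now apply Eq.~(\ref{eq:flat}).\qed

\subsubsection*{Proof of Proposition~\ref{prop:equi}}

It suffices to treat one coordinate of $S_n^*$, which we denote by the same symbol. Let $\zeta_t$ be the matching coordinate of $\eps_t^*Z_t^*$. For an interval $J$, define the sum of martingale differences
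\[
W(J)=\frac1{\sqrt n}\sum_{t=m+d}^n\zeta_tI(U_t\in J).
\]
The \emph{cells of level $l$} are the intervals $[i2^{-l},(i+1)2^{-l})$, $0\leq i<2^l$. Let $\Delta_l$ be the maximum of $|W(J)|$ over these cells. Put $u_l(r)=2^{-l}\lfloor2^lG_n(r)\rfloor$ and $K=\lceil3\log_2n\rceil$.

\textit{One level.} Let $\Gamma_l$ count the ordered pairs $(s,t)$, including those with $s=t$, for which $U_s$ and $U_t$ lie in the same cell of level $l$. By part~1 of Proposition~\ref{prop:unif},
\[
E^*[\Gamma_l]\leq2mn+n^22^{-l}.
\]
No cell contains more than $\Gamma_l^{1/2}$ of the $U_t$. So, by H\"older's inequality, every cell $J$ satisfies
\[
\Big(\sum_{t:\,U_t\in J}\zeta_t^2\Big)^{3/2}\leq\Gamma_l^{1/4}\sum_{t:\,U_t\in J}|\zeta_t|^3 .
\]
Apply (F3) to each cell and sum over the cells. H\"older's inequality and Eq.~(\ref{eq:mom}) then give
\begin{equation}\label{eq:level}
E^*[\Delta_l^3]\leq\frac C{n^{3/2}}\sum_{t}E^*\big[\Gamma_l^{1/4}|\zeta_t|^3\big]
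\leq\frac{C}{\sqrt n}\big(E^*[\Gamma_l]\big)^{1/4}
\leq C\Big(2^{-l}+\frac mn\Big)^{1/4}.
\end{equation}

\textit{The remainder.} Let $R_n=\sup_r|S_n^*(r)-W([0,u_K(r)))|$. Note that $0\leq G_n(r)-u_K(r)\leq n^{-3}$. On the event in part~2 of Proposition~\ref{prop:unif}, the indicators $I(X_{t-d}^*\leq r)$ and $I(U_t<u_K(r))$ can therefore differ only if $|U_t-G_n(r)|\leq n^{-3}$.

By a union bound, with probability at least $1-4/n$ no pair with $|t-s|\geq m$ has $|U_t-U_s|\leq2n^{-3}$. On both events, for every $r$, the two indicators differ for at most $m$ values of $t$. Adding the terms with $t<m+d$, we find that with probability tending to one
\begin{equation}\label{eq:rem}
R_n\leq\frac{2m+d}{\sqrt n}\max_{t\leq n}|\zeta_t|=O_{P^*}(n^{-1/4}\log n).
\end{equation}

\textit{Chaining.} Fix a level $l_0\geq1$. Since $G$ is continuous at every point of $\cR$, we have $G_n\to G$ uniformly on $\cR$. So for small $\delta$ and large $n$, all $r,s\in\cR$ with $|r-s|\leq\delta$ satisfy $|G_n(r)-G_n(s)|\leq2^{-l_0}$. Then $u_{l_0}(r)$ and $u_{l_0}(s)$ are equal, or are the endpoints of a cell of level $l_0$. Also, $[u_{l-1}(r),u_l(r))$ is always empty or a cell of level $l$. Hence, for all such $r$ and $s$,
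\[
|S_n^*(r)-S_n^*(s)|\leq2R_n+2\sum_{l=l_0}^K\Delta_l .
\]
By Eq.~(\ref{eq:level}), the last sum has expectation at most $C2^{-l_0/12}+CK(m/n)^{1/12}$. Both $K$ and $m$ are $O(\log n)$. The claim follows from Eq.~(\ref{eq:rem}) and Markov's inequality, on letting $n\to\infty$ and then $l_0\to\infty$.\qed

\subsubsection*{Proof of Theorem~\ref{thm}}

Fix a data sequence satisfying Eq.~(\ref{eq:data}). By Propositions~\ref{prop:point} and~\ref{prop:equi}, (F4) and Eq.~(\ref{eq:var}),
\[
(S_n^*,M_n^*,\tilde\sigma^{*2})\Rightarrow(S,M,\sigma^2)
\]
in the supremum norm on $\cR\cup\{\infty\}$. The matrix $\Sigma(r,r)$ is continuous and invertible on the compact set $\cR$, so its inverse is bounded there. By Eqs.~(\ref{eq:score}) and~(\ref{eq:Tn}), $T_n^*$ is thus a function of this triple that is continuous at $(S,M,\sigma^2)$, where its value is $T_\infty$. The continuous mapping theorem gives $T_n^*\Rightarrow T_\infty$ under $P^*$. Since Eq.~(\ref{eq:data}) holds almost surely, the theorem follows.\qed

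\appendix
\section*{Supplement}

\section{Auxiliary Lemmas}

Both lemmas use only Eq.~(\ref{eq:data}) and Assumption~\ref{ass}(a).

\begin{lemma}\label{lem:rec}
Define $\psi_j=0$ for $j<0$, $\psi_0=1$, and $\psi_j=\sum_{i=1}^p\tilde\phi_i\psi_{j-i}$ for $j\geq1$. Let $b_k=\sup_{j\geq k}|\psi_j|$. There is $\rho\in(0,1)$, not depending on $n$, such that
\[
b_k\leq C\rho^k,\qquad b_{k+l}\leq C\rho^lb_k\qquad(k,l\geq0).
\]
If $x_t=\sum_{i=1}^p\tilde\phi_ix_{t-i}+e_t$ for all $t\geq1$, then for $1\leq m\leq t$
\[
\Big|x_t-\sum_{j=0}^{m-1}\psi_je_{t-j}\Big|\leq Cb_{m-p}\max_{0\leq i<p}|x_{t-m-i}| .
\]
\end{lemma}

\begin{proof}
Let $A$ be the companion matrix of $(\tilde\phi_1,\dots,\tilde\phi_p)$. Its limit has spectral radius less than one, so one fixed power of $A$ has norm at most $1/2$ for all large $n$. Hence $|A^j|\leq C\rho^j$. The vectors $v_j=(\psi_j,\dots,\psi_{j-p+1})^\intercal$ satisfy $v_j=A^jv_0$, which gives the first bound. The second holds because $\psi_{k+j}$ is the last coordinate of $A^jv_{k+p-1}$, and $|v_{k+p-1}|\leq\sqrt p\,b_k$. The third follows from iterating the recursion $m$ times:
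\[
x_t-\sum_{j=0}^{m-1}\psi_je_{t-j}=\sum_{u=1}^p\psi_{m-u}\sum_{i=u}^p\tilde\phi_ix_{t-m+u-i}.\qedhere
\]
\end{proof}

Let $Q(Y,h)=\sup_xP^*(x<Y\leq x+h)$ be the concentration function of $Y$. Note that $Q(Y,0)=0$, and that adding an independent variable to $Y$ cannot increase $Q$.

\begin{lemma}\label{lem:ball}
There are $a>0$, $\theta\in(0,1)$ and an integer $L\geq p$, not depending on $n$, such that $Y^{(k)}=\sum_{j=0}^{(k+1)L-1}\psi_j\eps_{j+1}^*$ satisfies
\[
Q(Y^{(k)},ab_{kL})\leq\theta^k\qquad\text{for all }k\geq0 .
\]
\end{lemma}

\begin{proof}
Since $\sigma^2>0$, there is $a>0$ with $P(a<|\eps_1-\eps_2|<2a)>0$. Since $F_n\Rightarrow F$, there is $\gamma>0$ with $P^*(a<|\eps_1^*-\eps_2^*|<2a)\geq\gamma$ for large $n$. Put $\theta=1-\gamma/2$. We claim that, for real $c$ and $Y$ independent of $\eps_1^*$,
\begin{equation}\label{eq:step}
Q(Y+c\eps_1^*,a|c|)\leq\theta\,Q(Y,3a|c|).
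\end{equation}
Fix $x$ and let $q(e)=P^*(x-ce<Y\leq x-ce+a|c|)$. If $a<|e-e'|<2a$, the intervals defining $q(e)$ and $q(e')$ are disjoint and lie in one interval of length $3a|c|$. In that case $q(e)+q(e')\leq Q(Y,3a|c|)$. For any other pair the sum is at most twice as large. Averaging over independent $e,e'$ with law $F_n$ gives $2E^*[q(\eps_1^*)]\leq(2-\gamma)Q(Y,3a|c|)$, which is Eq.~(\ref{eq:step}).

By Lemma~\ref{lem:rec}, choose $L\geq p$ such that $b_{j+L}\leq b_j/3$ for all $j\geq0$. Then $b_{kL}=|\psi_j|$ for some $j$ with $kL\leq j<(k+1)L$. For $k\geq1$, drop the other terms of this block and apply Eq.~(\ref{eq:step}) with $c=\psi_j$:
\[
Q(Y^{(k)},ab_{kL})\leq\theta\,Q(Y^{(k-1)},3ab_{kL})\leq\theta\,Q(Y^{(k-1)},ab_{(k-1)L}).
\]
The lemma follows by induction on $k$.
\end{proof}

\begin{remark}\label{rem:atoms}
Apply the lemmas with $(\bphi,F)$ in place of $(\tilde\bphi,F_n)$. If some $\phi_i$ with $i\geq1$ is nonzero, then $\sum_j\psi_jz^j=1/(1-\sum_{i=1}^p\phi_iz^i)$ is not a polynomial, so every $b_k$ is positive. Since $X_t$ is distributed as $Y^{(k)}$ plus an independent term, $P(X_t=x)\leq\theta^k$ for all $k$. Thus $X_t$ has no atoms.
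\end{remark}

\section{An example with an atom in the threshold range}\label{sec:example}

This section is not part of the proof of Theorem~\ref{thm}. It shows that the condition on atoms cannot be omitted.

Let $p=d=1$, let $X_t=\eps_t$ be uniform on $\{0,\pm1,\pm2\}$, and take $\cR=[-1/2,1/2]$. On $\cR$, the function $M$ takes only the two values $M_\pm=M(\pm1/2)$, and $M_+-M_-=\operatorname{diag}(1/5,0)$. Both $M_-$ and $M(\infty)-M_+$ are positive definite. Hence so is
\[
B-BM(\infty)^{-1}B=\{B^{-1}+(M(\infty)-B)^{-1}\}^{-1}
\]
for every $B$ between $M_-$ and $M_+$. So Assumption~\ref{ass} holds except for the atom at $0$, and $T_\infty$ is a maximum over the two points $\pm1/2$.

Since $\sqrt n\tilde\phi_1\Rightarrow N(0,1)$, we have $P(\tilde\phi_1=0)\to0$. By the Borel--Cantelli lemma there is a deterministic subsequence along which, almost surely, $\tilde\phi_1\neq0$ eventually. Work along this subsequence, with such a data sequence satisfying Eq.~(\ref{eq:data}). Neither Eq.~(\ref{eq:couple}) nor Proposition~\ref{prop:unif} used the absence of atoms. Now $h>0$, so by Eq.~(\ref{eq:flat}) the jumps of $G_n$ are at most $n^{-3}$. We can therefore choose $r_n$ with $G_n(r_n)\to1/2$. Since $G(0-)=2/5$ and $G(0)=3/5$, we have $r_n\to0$.

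Proposition~\ref{prop:unif} and Chebyshev's inequality give $n^{-1}\sum_tI(X_{t-1}^*\leq r_n)\to1/2$ in probability. This is the upper left entry of $M_n^*(r_n)$. As $X_t^\circ$ is an integer, the other entries of $M_n^*(r_n)-M_n^*(-1/2)$ are bounded by
\[
\frac1n\sum_{t=1}^n|X_{t-1}^*|\,I(|X_{t-1}^*|\leq1/2)\leq\frac1n\sum_{t=1}^n|X_{t-1}^*-X_{t-1}^\circ|,
\]
which tends to zero in probability. The proof of Proposition~\ref{prop:point} still applies at $r=\pm1/2$ and $r=\infty$. Hence $M_n^*(r_n)\to(M_-+M_+)/2$.

The predictable covariation of $S_n^*(r)$ and $S_n^*(s)$ is $E^*[\eps_1^{*2}]M_n^*(r\wedge s)$, and Eq.~(\ref{eq:mom}) gives Lyapunov's condition. By the martingale central limit theorem \citep[Corollary~3.1]{Hal80}, jointly with the convergence of $S_n^*$ at $\pm1/2$ and $\infty$,
\[
S_n^*(r_n)\Rightarrow\tfrac12\{S(-1/2)+S(1/2)\}+(N,0)^\intercal,
\]
where $N$ is centred normal with variance $\sigma^2/20$ and independent of $S$. Thus the maximum of $T_n^*(r)$ over $r\in\{-1/2,r_n,1/2\}$ converges weakly to $\max(T_\infty,T_0)$, where, given $S$, the variable $T_0$ is a quadratic in $N$ with positive leading coefficient. So $T_0>T_\infty$ with positive probability. Almost surely, along the subsequence,
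\[
\liminf E^*[\arctan T_n^*]\geq E[\arctan\max(T_\infty,T_0)]>E[\arctan T_\infty].
\]
Therefore $T_n^*$ does not converge to $T_\infty$ weakly in probability.

\end{document}
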